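# Which training designs give valid one-step intervals for the optimal treatment value?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the optimal treatment rule is not unique, one can obtain a Wald interval for its value by evaluating each observation with a rule trained on the preceding ones. We ask whether this ordering of the data is necessary. We consider designs with bounded evaluation weights in which observations enter training sets independently with prescribed probabilities, including all deterministic designs. We call a design sequential if reciprocal training is negligible and, under some ordering, only $o(n^2)$ training pairs look ahead. Every other design undercovers, at each confidence level, for some learning algorithm and some finitely supported law. Conversely, if the inclusion probabilities are bounded away from one, a sequential design is valid for every algorithm that ignores the order of its input, given bounded scores and the usual variance and remainder conditions. An example shows that the restriction on the probabilities cannot simply be dropped. Our main tool is a normal approximation governed by the spectral radius of a matrix of influences, which contains both the martingale and the stability arguments for bounded standardized scores. We also find the largest average training fraction compatible with a given efficiency and show that an online design with truncated linear weights attains it.

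## 1. Introduction

The optimal value is the population mean outcome under the best individualized treatment rule. Inference for it is delicate at exceptional laws, under which treatment has no effect in a covariate stratum of positive probability [Robins (2004)]. Regular estimators typically do not exist at these laws [Hirano and Porter (2012)], and an estimated rule may keep fluctuating however large the sample is.

Luedtke and van der Laan (2016) obtained root-$n$ confidence intervals (CIs) without requiring the rule to settle down. They order the data, evaluate each observation with a rule trained on its predecessors, and divide each term by an estimated standard deviation. The result is a martingale, as in the progressive validation of Blum, Kalai and Langford (1999). They observe that a single sample split is also valid, though less efficient, and that averaging two swapped splits is not. Their procedure has two costs: it depends on an arbitrary order, and the average rule is trained on about half of the sample.

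Later work has removed the order by restricting or modifying the learning algorithm. Shi, Lu and Song (2020) aggregate rules trained on small subsamples, and Whitehouse et al. (2026) replace the maximum by a softmax. Bayle et al. (2020) and Austern and Zhou (2025) prove central limit theorems (CLTs) for cross-validation with stable algorithms. Fava (2026) weakens stability, adds a locality condition, and corrects the standard error for the correlation between folds. These results give conditions on the algorithm under which a particular design works. We know of no description of the designs that work whatever the algorithm.

In this work, we give such a description. The condition is that the design be *sequential*: pairs of observations that train each other must be negligible, and some ordering must leave only $o(n^2)$ pairs in which a later observation trains the rule for an earlier one. The condition is necessary for every design in our framework. It is sufficient, under conditions like those of Luedtke and van der Laan, once each training set is randomly thinned by a suitable vanishing fraction. Thus a valid design need not yield a martingale, and indeed every one of its training sets may look ahead. It cannot, however, train on appreciably more data than an online design.

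Sufficiency rests on a CLT that may be of separate interest. For a sum of bounded, conditionally standardized scores, we control the error of the normal approximation through the spectral radius of the matrix recording how much observation $j$ influences score $i$. This matrix is triangular for a martingale and small for a stable algorithm. The closest antecedent we know is on Wiener space, where the Skorokhod integral of a random unit vector is exactly normal if its derivative is quasi-nilpotent [Üstünel and Zakai (1995), Privault (2009)]. Our bound is approximate, allows arbitrary independent inputs, and uses only first differences.

### Organization of article

Section 2 defines designs and their estimators. Section 3 characterizes the valid designs, and Section 4 presents the CLT. Section 5 discusses designs that are not thinned. Section 6 derives the optimal trade-off between efficiency and training size, and Section 7 lists some remaining questions. Proofs are in the Appendix.

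## 2. Problem formulation

We observe independent copies $O_1,\dots,O_n$ of $O=(W,A,Y)\sim P_0$, with covariates $W$, binary treatment $A$ and outcome $Y$. Let $\bar Q_0(A,W)=E[Y\mid A,W]$, and let $g_0(a\mid W)=\Pr(A=a\mid W)$ be positive. The optimal value is $\Psi(P_0)=E\max_a\bar Q_0(a,W)$. For a rule $d$ and estimates $\bar Q$ and $g$, define
$$
\tilde D(d,\bar Q,g)(o)=\frac{I(a=d(w))}{g(a\mid w)}\{y-\bar Q(a,w)\}+\bar Q(d(w),w).
$$

An *algorithm* is a measurable map, possibly depending on $n$, from finite unordered samples to quadruples $(d,\bar Q,g,\tilde\sigma)$. Here $\tilde\sigma>0$ estimates the standard deviation of $\tilde D(d,\bar Q,g)(O)$.

A *design* consists of probabilities $p_{ij}\in[0,1]$ with $p_{ii}=0$, and weights $\lambda_i\ge0$ with $\sum_i\lambda_i^2=n$. The training set $T_i$ for observation $i$ contains $j$ with probability $p_{ij}$, independently across ordered pairs and independently of the data. Its expected size is $m_i=\sum_jp_{ij}$. Deterministic designs are those with $p_{ij}\in\{0,1\}$. We study sequences of designs indexed by $n$, and assume throughout that $\lambda_i\le C$ for a constant $C\geq 1$.

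Let $\tilde D_i$ and $\tilde\sigma_i$ result from running the algorithm on the observations in $T_i$. The one-step estimator is
$$
\hat\Psi_n=\frac{1}{n\Gamma_n}\sum_{i=1}^n\frac{\lambda_i}{\tilde\sigma_i}\tilde D_i(O_i),
\qquad \Gamma_n=\frac1n\sum_{i=1}^n\frac{\lambda_i}{\tilde\sigma_i},
$$
and its Wald CI is $\hat\Psi_n\pm z_{1-\alpha/2}/(\Gamma_n\sqrt n)$. The estimator of Luedtke and van der Laan (2016) has $p_{ij}=I(j<i)$ and $\lambda_i\propto I(i>\ell_n)$, where $\ell_n$ is a burn-in. We call any design with $p_{ij}=I(j<i)$ *online*.

Write $h(o;T_i)=\{\tilde D_i(o)-P_0\tilde D_i\}/\tilde\sigma_i$ for the standardized score. Then
$$
Z_n:=\Gamma_n\sqrt n\{\hat\Psi_n-\Psi(P_0)\}=S_n+\sqrt n R_n,
$$
where
$$
S_n=\frac1{\sqrt n}\sum_i\lambda_ih(O_i;T_i),\qquad
R_n=\frac1n\sum_i\frac{\lambda_i}{\tilde\sigma_i}\{P_0\tilde D_i-\Psi(P_0)\}.
$$
We use the following conditions on the law and the algorithm.

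- **(C1)** $h$ is uniformly bounded. Enlarging $C$ if necessary, we take $|h|\le C$.
- **(C2)** $v_n:=n^{-1}\sum_i\lambda_i^2\,E\bigl|P_0h(\cdot\,;T_i)^2-1\bigr|\to0$.
- **(C3)** $R_n=o_{P_0}(n^{-1/2})$.

Condition (C2) says that the variance estimates are consistent on average, and corresponds to (C3′) of Luedtke and van der Laan (2016). Condition (C3) combines their double robust remainder and regret conditions, (C4) and (C5). None of these requires the estimated rule to converge.

We write $Z$ for a standard normal variable, $\rho(\cdot)$ for the spectral radius and $\|\cdot\|_F$ for the Frobenius norm. Let $d_3(S,Z)=\sup_f|Ef(S)-Ef(Z)|$, over functions $f$ that are bounded by one together with their first three derivatives. The letter $K$ denotes constants depending only on $C$.

## 3. Necessary and sufficient conditions for validity of a design

### 3.1. Sequential designs

Define the matrix
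$$
N_{ij}=\frac{\lambda_ip_{ij}}{\sqrt{n(1+m_i)}},
$$
and let $\kappa_n=\operatorname{tr}N^2+\rho(N)$.

**Definition.** A sequence of designs is *sequential* if

- **(S1)** $\operatorname{tr}N^2=\sum_{i,j}N_{ij}N_{ji}\to0$, and
- **(S2)** there are orderings $\prec$ of $\{1,\dots,n\}$ for which $\sum_{i\prec j}\lambda_ip_{ij}=o(n^2)$.

Condition (S1) limits reciprocal training, and (S2) limits look-ahead.

**Theorem 1.** *Suppose that $p_{ij}\le1-\delta$ for all $i,j,n$ and some $\delta>0$. Fix $\alpha\in(0,1)$. The following are equivalent.*

1. *The designs are sequential.*
2. *$\kappa_n\to0$.*
3. *$Z_n\rightsquigarrow N(0,1)$ for every law and algorithm satisfying (C1) through (C3).*
4. *The Wald CI has asymptotic coverage at least $1-\alpha$ for every such law and algorithm.*

*The equivalence of 1 and 2, and the implication from 4 to 1, hold without the restriction on $p_{ij}$.*

Statement 2 allows one to check a design without searching for an ordering. Statement 4 shows that allowing conservative coverage, even at a single level, admits no further designs.

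We give some examples with equal weights.

- Online designs have $\kappa_n=0$.
- Ordinary cross-fitting and leave-one-out fitting have $\operatorname{tr}N^2\to1$, so they violate (S1).
- Arrange three equal folds in a cycle and train the rule for each on the next. Then (S1) holds and the terms of $S_n$ are uncorrelated, but (S2) fails.
- Independent subsamples with $p_{ij}=p_n$ for $j\neq i$ are sequential if and only if $p_n\to0$.
- Take $p_{ij}=1-\delta$ for $j<i$ and $p_{ij}=p_n\to0$ for $j>i$, where $0<\delta<1$. This design is sequential, since $\operatorname{tr}N^2\le4p_n/(1-\delta)$.

### 3.2. Failure of designs that are not sequential

**Theorem 2.** *Suppose that the designs are not sequential, and fix $z>0$. There are a finitely supported law with no treatment effect, an algorithm satisfying (C1) with $v_n=R_n=0$, and a subsequence along which $Z_n$ converges to a continuous variable $Z_\infty$ with*
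$$
\Pr(Z_\infty>z)>\Pr(Z>z),\qquad \Pr(Z_\infty<-z)>\Pr(Z<-z).
$$
*If (S2) fails, $Z_\infty$ can be taken to have mean zero and variance one.*

Both one-sided bounds therefore undercover. When (S2) fails, the limit is not normal although its first two moments are correct, so no deterministic correction of the center or the standard error restores normality.

The law is that of a small randomized trial. Let $W=(V,J)$, where $J$ is uniform on the integers modulo $k$. Let $V$, $\varepsilon$ and $2A-1$ be uniform signs, with all four variables independent. For $0<\eta<1/2$, set
$$
Y=\sqrt{1-2\eta}\,V+\sqrt\eta\,\varepsilon,\qquad B=(2A-1)\varepsilon. \tag{1}
$$
The algorithm uses the true $\bar Q_0$ and $g_0$ and sets $\tilde\sigma=1$. In stratum $c$ it chooses treatment from the sign of the treatment contrast in stratum $c+1$:
$$
2d(v,c)-1=\theta_c\operatorname{sgn}\Bigl(\sum_{j\in T}I(J_j=c+1)B_j\Bigr). \tag{2}
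$$
Here $\operatorname{sgn}(0)=1$, $\theta_0\in\{-1,1\}$, and $\theta_c=1$ for $c\ne0$. The strata detect cycles in the design, in the manner of color-coding [Alon, Yuster and Zwick (1995)].

Rule (2) is needed only as a tie-breaker. The algorithm could use the ordinary plug-in rule in any stratum $w$ where $|T|^{-1/2}|\sum_{j\in T}I(W_j=w)(2A_j-1)Y_j|$ exceeds $\log n$. Under (1), Hoeffding's inequality shows that with probability tending to one this happens for no training set.

### 3.3. Validity of sequential designs

**Theorem 3.** *Suppose that (C1) holds and that $p_{ij}\le1-\delta$ for all $i,j$, where $0<\delta\le1$. Then*
$$
d_3(S_n,Z)\le K\bigl\{n^{-1/2}+v_n+(\kappa_n/\delta)^{1/3}\bigr\}.
$$

The bound is uniform over algorithms obeying (C1), and $\delta$ may depend on $n$. Deleting each training point independently with probability $\delta_n$ does not increase any entry of $N$. Hence any sequential design becomes valid under (C1) through (C3) after such thinning, provided $\kappa_n/\delta_n\to0$. One can always choose $\delta_n\to0$ with this property.

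If $g_0$ is known and used, then $R_n\le0$. The lower confidence bound is then asymptotically valid without (C3), as it is for the online estimator.

## 4. Normal approximation without a filtration

### 4.1. The challenge

One might try to prove Theorem 3 by removing the look-ahead pairs and applying a martingale CLT. This fails because a training set of size $o(n)$ may consist entirely of look-ahead points, and removing them changes the score by an amount of order one. A stability argument also fails, because at an exceptional law the score need not concentrate around any fixed function.

### 4.2. A thought experiment

Consider the expected product of the scores of several distinct observations. If one of them appears in none of the other training sets, we can integrate it out first, and the expectation is zero. A nonzero expectation thus requires a directed cycle of observations, each of which trains the next. This suggests measuring the departure from normality by the weight of cycles, which the spectral radius controls. The next result makes this precise without expanding any moments.

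### 4.3. A spectral bound

Let $X_1,\dots,X_n$ be independent. Write $E_j$ for integration over $X_j$ alone, $\nabla_j=I-E_j$, and $\|\cdot\|$ for the $L^2$ norm. Given functions $\xi_1,\dots,\xi_n$ of these variables, define the influence matrix by
$$
M_{ij}=n^{-1/2}\|\nabla_j\xi_i\|\quad(j\ne i),\qquad M_{ii}=0.
$$

**Theorem 4.** *Suppose that $|\xi_i|\le C$ and $E_i\xi_i=0$ for every $i$. Let $\lambda_i\in[0,C]$ satisfy $\sum_i\lambda_i^2=n$, and put $v=n^{-1}\sum_iE|E_i\xi_i^2-\lambda_i^2|$. Then $S=n^{-1/2}\sum_i\xi_i$ satisfies*
$$
d_3(S,Z)\le K\bigl\{n^{-1/2}+v+(\operatorname{tr}M^2)^{1/2}+\rho(M)(1+\|M\|_F)\bigr\}.
$$

If $\xi_i$ depends only on $X_1,\dots,X_i$, then $M$ is strictly triangular and the last two terms vanish, however large the influences are. The same terms tend to zero if $\|M\|_F\to0$, which for standardized scores is the loss stability condition of Bayle et al. (2020). The theorem also covers sums that have neither property. Second-order Poincaré inequalities [Chatterjee (2009)] involve an operator norm, which, unlike the spectral radius, need not be small for a triangular matrix.

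The proof draws an ordering from the Perron eigenvectors of $M$ and performs Lindeberg's replacement in that order. To deduce Theorem 3, we show that averaging any bounded algorithm over the random training sets gives influences at most a constant multiple of $N_{ij}$. That subsampling stabilizes arbitrary algorithms is an idea we take from Soloff, Barber and Willett (2024). We need an entrywise version for unequal inclusion probabilities. The averaging occurs only in the proof.

## 5. Discussion of the subsampling condition

The restriction $p_{ij}\le1-\delta$ can be exchanged for a mild condition on the algorithm. Call a design *one-way* if $p_{ij}p_{ji}=0$ for all $i,j$. Let $T$ be an independent sample of size $m$, and obtain $T^\delta$ by deleting each of its points independently with probability $\delta$. Call the algorithm *deletion-stable* at $P_0$ if
$$
\epsilon(\delta):=\sup_{n,m}E\{h(O;T)-h(O;T^\delta)\}^2\to0\qquad\text{as }\delta\to0.
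$$
This condition does not force the rule to converge. For example, the sign of a sum of independent copies of a bounded variable is rarely changed by such deletions, even when the mean is zero.

**Theorem 5.** *Consider a sequence of one-way designs, possibly deterministic. Then $Z_n\rightsquigarrow N(0,1)$ for every law and deletion-stable algorithm satisfying (C1) through (C3) if and only if the designs are sequential.*

With neither subsampling nor stability, sequential designs can fail.

**Example.** Let $n=2r$ and $\lambda_i=1$. For $i\le r$, let $T_i=\{r+i\}$ and $T_{r+i}=\{1,\dots,r\}\setminus\{i\}$. The design is one-way and has only $r$ look-ahead pairs. Use the law (1) with the true nuisance functions, $\tilde\sigma=1$, and the rule $2d-1=\prod_{j\in T}B_j$. With $\chi=\prod_{i\le r}B_i$, direct calculation gives
$$
Z_n=\frac1{\sqrt n}\sum_{i=1}^n\bigl(\sqrt{1-2\eta}\,V_i+\sqrt\eta\,\varepsilon_i\bigr)+\sqrt{\frac\eta n}\,(1+\chi)\sum_{i=1}^rB_iB_{r+i}.
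$$
The two sums and $\chi$ are independent. The limit is therefore an equal mixture of $N(0,1-\eta)$ and $N(0,1+\eta)$.

## 6. Optimality of the online design

Define
$$
e_n=\Bigl(\frac1n\sum_i\lambda_i\Bigr)^2,\qquad t_n=\frac{\sum_i\lambda_im_i}{n\sum_i\lambda_i}.
$$
When the $\tilde\sigma_i$ share a common value, the CI has length proportional to $(ne_n)^{-1/2}$, so $e_n$ measures efficiency. The quantity $t_n$ is the weighted average fraction of the sample used for training. Large values are desirable because the regret of the trained rules biases the estimator downward.

**Theorem 6.** *Every sequential sequence of designs satisfies $t_n\le t^*(e_n)+o(1)$, where*
$$
t^*(e)=\begin{cases}1-4e/9,&0<e\le3/4,\\[2pt] \dfrac12+\sqrt{\dfrac{1-e}{12e}},&3/4\le e\le1.\end{cases}
$$
*For each fixed $e$, the bound is attained in the limit by an online design. Its weights are proportional to $(i/n-c)_+$ for some $c<1$ if $e<1$, and are constant if $e=1$.*

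By Theorem 1, the bound applies to every design whose Wald CI is valid for all algorithms under (C1) through (C3). At full efficiency, no such design can train on more than half of the sample on average, and the estimator of Luedtke and van der Laan with $\ell_n=o(n)$ attains this limit. Below full efficiency their burn-in can be improved. A single split gives $t=1-e$ and a burn-in gives $t=1-e/2$, whereas the optimal weights give $t=1-4e/9$ when $e\le3/4$.

## 7. Discussion and future work

We have shown that an approximate ordering of the data is necessary if the one-step Wald CI is to be valid for all algorithms. Together with negligible reciprocal training, it is also sufficient after slight thinning. The normal approximations concern only $S_n$, so they extend to other bounded standardized scores, such as differences of prediction losses.

The necessity result concerns this particular CI and a guarantee over all algorithms. It does not conflict with the validity of cross-fitting for stable or local algorithms, and it does not rule out other methods of calibration.

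Two questions remain open. We have not characterized the deterministic designs that are valid for all algorithms. The example in Section 5 shows that they form a strictly smaller class than the sequential designs. We also do not know whether the factor $1+\|M\|_F$ in Theorem 4 can be removed.

## Appendix: Proofs

### A.1. Orderings and spectral radii

The qualitative link between a scarcity of cycles and near-acyclicity is familiar in graph theory [see, e.g., Fox, Keevash and Sudakov (2010)]. We prove the weighted forms that we need.

**Lemma A.1.** *For a nonnegative matrix $M$ and nonnegative vectors $u,w$, there is an ordering with*
$$
\sum_{j\prec i}u_jM_{ji}w_i\le\tfrac12\rho(M)|u||w|,
$$
*where $|\cdot|$ is the Euclidean norm.*

*Proof.* There are finitely many orderings and $\rho$ is continuous, so we may assume that all entries of $M$ are positive. Take positive vectors with $Mx=\rho x$ and $M^\top y=\rho y$, and let $a_i=(x_i/y_i)^{1/2}$. Order the indices by increasing values of independent exponential variables with means $a_i^2$. For $j\neq i$,
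$$
\Pr(j\prec i)=\frac{a_i^2}{a_i^2+a_j^2}\le\frac{a_i}{2a_j}.
$$
By Cauchy–Schwarz, the expectation of the sum in the lemma is at most
$$
\frac12\Bigl(\sum_{j,i}u_j^2M_{ji}\frac{x_i}{x_j}\Bigr)^{1/2}\Bigl(\sum_{j,i}w_i^2M_{ji}\frac{y_j}{y_i}\Bigr)^{1/2}=\frac12\rho|u||w|.\qquad\square
$$

**Lemma A.2.** *Let $L_{ij}=\lambda_ip_{ij}/n$. Condition (S2), $\rho(L)\to0$ and $\rho(N)\to0$ are equivalent. If they fail, there are $q\ge3$ and a subsequence along which $\liminf\operatorname{tr}L^{rq}>0$ for every integer $r\ge1$.*

*Proof.* Since $L\le N$ entrywise, $\rho(L)\le\rho(N)$. Let $x$ be a nonnegative eigenvector of $N$ for $\rho(N)$. Cauchy–Schwarz gives
$$
\rho(N)^2x_i^2\le\frac{\lambda_i^2}{n}\sum_jp_{ij}x_j^2\le C\sum_jL_{ij}x_j^2,
$$
and hence $\rho(N)^2\le C\rho(L)$. The two spectral conditions are therefore equivalent. They imply (S2) by Lemma A.1 with vectors of ones.

Suppose that (S2) holds. Every closed walk of positive weight has a step that increases in the ordering. Thus, for every $k\ge3$,
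$$
\operatorname{tr}L^k\le kC^{k-1}n^{-2}\sum_{i\prec j}\lambda_ip_{ij}\to0.
$$

Now suppose that all these traces tend to zero. List the eigenvalues $\mu_s$ of $L$ by decreasing modulus. Since $\sum_s|\mu_s|^2\le\|L\|_F^2\le C^2$, we have $|\mu_s|\le C/\sqrt s$. Every subsequence has a further subsequence along which each $\mu_s$ converges, say to $\bar\mu_s$. By dominated convergence, $\sum_s\bar\mu_s^k=0$ for all $k\ge3$. The meromorphic function $t\mapsto\sum_s\bar\mu_s^3/(1-t\bar\mu_s)$ then vanishes identically. It would have a pole if $\bar\mu_1\ne0$, so $\rho(L)\to0$. This proves the equivalences.

If they fail, $\operatorname{tr}L^q$ is bounded away from zero along a subsequence for some $q\ge3$. Put
$$
F(i_1,\dots,i_q)=\prod_{c=1}^q\frac{nL_{i_ci_{c+1}}}{C},\qquad i_{q+1}=i_1.
$$
For independent uniform indices, $EF=\operatorname{tr}(L/C)^q$. Take $r$ independent copies $i_c^1,\dots,i_c^r$ of each index. Jensen's inequality, applied to one coordinate at a time, gives
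$$
E\prod_{s\in\{1,\dots,r\}^q}F(i_1^{s_1},\dots,i_q^{s_q})\ge(EF)^{r^q}.
$$
The product contains a factor for each step of the closed walk $i_1^1,\dots,i_q^1,i_1^2,\dots,i_q^r,i_1^1$, and all its factors lie in $[0,1]$. Hence $\operatorname{tr}(L/C)^{rq}\ge\{\operatorname{tr}(L/C)^q\}^{r^q}$. $\square$

### A.2. Proof of Theorem 4

The operators $E_j$ and $\nabla_j$ are commuting orthogonal projections. If $F'$ is obtained from $F$ by resampling $X_j$, then $\|\nabla_jF\|^2=\frac12E(F-F')^2$. In particular,
$$
\|\nabla_j\phi(F)\|\le\operatorname{Lip}(\phi)\|\nabla_jF\|. \tag{3}
$$
If $E_iF=0$ and $E_jG=0$, then
$$
\langle F,G\rangle=\langle\nabla_iF,\nabla_jG\rangle=\langle\nabla_jF,\nabla_iG\rangle. \tag{4}
$$

*Step 1: removing reciprocal dependence.* For each unordered pair $\{i,j\}$, put $j$ in a set $I_i$ if $M_{ij}<M_{ji}$, put $i$ in $I_j$ if $M_{ji}<M_{ij}$, and do exactly one of these in case of a tie. Let
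$$
\zeta_i=\Bigl(\prod_{j\in I_i}E_j\Bigr)\xi_i,\qquad r_i=\xi_i-\zeta_i.
$$
Then $|\zeta_i|\le C$ and $E_i\zeta_i=E_ir_i=0$. For $j\ne i$, both $\|\nabla_j\zeta_i\|$ and $\|\nabla_jr_i\|$ are at most $\sqrt nM_{ij}$. The Efron–Stein inequality gives
$$
\|r_i\|^2\le n\sum_{j\in I_i}M_{ij}^2\le n\sum_{j\in I_i}M_{ij}M_{ji},
$$
and (4) gives $|\langle r_i,r_j\rangle|\le nM_{ij}M_{ji}$ for $i\neq j$. Therefore
$$
\Bigl\|S-n^{-1/2}\sum_i\zeta_i\Bigr\|^2\le\tfrac32\operatorname{tr}M^2
$$
and
$$
v':=\frac1n\sum_iE|E_i\zeta_i^2-\lambda_i^2|\le v+2C(\operatorname{tr}M^2)^{1/2}.
$$
It remains to treat the $\zeta_i$.

For each pair $i\ne j$, either $\nabla_j\zeta_i=0$ or $\nabla_i\zeta_j=0$. By (4), the variables $\nabla_l\zeta_1,\dots,\nabla_l\zeta_n$ are then orthogonal for each fixed $l$. So for any index set $I$,
$$
\Bigl\|\nabla_l\,n^{-1/2}\sum_{i\in I}\zeta_i\Bigr\|^2\le u_l^2:=\frac{C^2}{n}+\sum_iM_{il}^2. \tag{5}
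$$

*Step 2: choosing the order.* Apply Lemma A.1 with this $u$ and with $w_i=n^{-1/2}$, and relabel the indices in the resulting order. With $b_i=\sum_{j<i}u_jM_{ji}$, we obtain
$$
\beta:=n^{-1/2}\sum_ib_i\le\tfrac12\rho(M)(C+\|M\|_F). \tag{6}
$$
Let $S^{(i)}=n^{-1/2}\sum_{j\le i}\zeta_j$, and write $S^{(i-1)}=G_i+\Delta_i$ with $G_i=E_iS^{(i-1)}$. Orthogonality and the bound $M_{ji}\le C/\sqrt n\le u_j$ give
$$
\|\Delta_i\|^2\le\sum_{j<i}M_{ji}^2\le b_i. \tag{7}
$$

*Step 3: replacement.* Fix $f$ as in the definition of $d_3$, and let
$$
f_i(x)=Ef\Bigl(x+Z\bigl(\textstyle n^{-1}\sum_{j>i}\lambda_j^2\bigr)^{1/2}\Bigr).
$$
Telescoping and Taylor expansion show that $Ef(S^{(n)})-Ef(Z)$ equals
$$
\frac1{\sqrt n}\sum_iE\,\zeta_if_i'(S^{(i-1)})+\frac1{2n}\sum_iE(\zeta_i^2-\lambda_i^2)f_i''(S^{(i-1)}), \tag{8}
$$
up to an error of at most $Kn^{-1/2}$.

In the second sum, replace $S^{(i-1)}$ by $G_i$, which does not depend on $X_i$. The $i$th summand is at most $E|E_i\zeta_i^2-\lambda_i^2|+C^2\|\Delta_i\|$ in absolute value. By (7), $2\|\Delta_i\|\le n^{-1/2}+n^{1/2}b_i$. The second term of (8) is thus bounded by $K(v'+n^{-1/2}+\beta)$.

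In the first sum, expand $f_i'$ about $G_i$. Since $E\zeta_if_i'(G_i)=0$,
$$
|E\zeta_if_i'(S^{(i-1)})|\le n^{-1/2}\sum_{j<i}\bigl|E[(\nabla_i\zeta_j)\,\zeta_i\,f_i''(G_i)]\bigr|+\frac C2b_i.
$$
If $\nabla_i\zeta_j\ne0$, then $\zeta_i$ does not depend on $X_j$. As $E_j\nabla_i\zeta_j=0$, we then have
$$
E[(\nabla_i\zeta_j)\,\zeta_i\,f_i''(G_i)]=E[(\nabla_i\zeta_j)\,\zeta_i\,\nabla_jf_i''(G_i)].
$$
By (3) and (5), $\|\nabla_jf_i''(G_i)\|\le\|\nabla_jG_i\|\le u_j$. The last expectation is therefore at most $C\sqrt nM_{ji}u_j$ in absolute value, and the first term of (8) is bounded by $3C\beta/2$. Combining these bounds with (6) and Step 1 proves the theorem. $\square$

### A.3. Proof of Theorem 3

Write $\mathcal O=(O_1,\dots,O_n)$.

**Lemma A.3.** *Let $F$ be a function of one observation and an unordered sample, with $|F|\le1$. Put $\bar F=E[F(O_i;T_i)\mid\mathcal O]$. If $p_{il}\le1-\delta$ for all $l$, then for $j\ne i$,*
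$$
\|\nabla_j\bar F\|\le\frac{5p_{ij}}{\sqrt{\delta(1+m_i)}}.
$$

*Proof.* Suppress $i$, and let $q_l=p_l(1-p_l)$. Let $\partial_lF$ be the value of $F$ with $l$ included in the training set minus its value with $l$ excluded. Define
$$
c_l=E[\partial_lF\mid\mathcal O],\qquad e_{jl}=E[\partial_j\partial_lF\mid\mathcal O].
$$
Conditionally on $\mathcal O$, apply Bessel's inequality to $F$ and to $\partial_jF$, using the centered inclusion indicators. This gives
$$
\sum_lq_l\|c_l\|^2\le1,\qquad\sum_{l\ne j}q_l\|e_{jl}\|^2\le4.
$$

For $l\ne j$, let $a_{jl}$ be defined as $c_j$ is, but with $l$ always excluded. Then $c_j=a_{jl}+p_le_{jl}$ and $c_l=a_{lj}+p_je_{jl}$. Because $F$ ignores order, exchanging $O_j$ and $O_l$ turns $a_{jl}$ into $a_{lj}$ and leaves $e_{jl}$ unchanged. The exchange preserves the law of $\mathcal O$, so
$$
\|c_j\|=\|c_l+(p_l-p_j)e_{jl}\|\le\|c_l\|+\|e_{jl}\|.
$$
Squaring, multiplying by $q_l$ and summing over $l\neq j$ gives $\delta(m-1)\|c_j\|^2\le10$. As $|c_j|\le2$, it follows that $\delta(m+1)\|c_j\|^2\le18$.

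Finally, $\bar F-p_jc_j$ does not depend on $O_j$. Hence $\|\nabla_j\bar F\|\le p_j\|c_j\|$. $\square$

Let $\bar h_i$ and $s_i$ be the conditional mean and variance of $h(O_i;T_i)$ given $\mathcal O$. For $\tau\in(0,1]$ and new independent uniform signs $\omega_i$, put
$$
X_i=(O_i,\omega_i),\qquad\xi_i=\lambda_i\bigl(\bar h_i+\omega_i\sqrt{s_i+\tau}\bigr).
$$
Given $\mathcal O$, the terms $\lambda_ih(O_i;T_i)$ are independent, and so are the $\xi_i$. The two arrays are bounded and have equal conditional means, and their conditional variances differ by $\lambda_i^2\tau$. Lindeberg's replacement, applied conditionally, gives
$$
\bigl|Ef(S_n)-Ef\bigl(\textstyle n^{-1/2}\sum_i\xi_i\bigr)\bigr|\le\tau/2+Kn^{-1/2}.
$$

We now apply Theorem 4 to the $\xi_i$. They are bounded by $3C^2$. Since $i\notin T_i$, we have $E_i\xi_i=0$ and
$$
E_i\xi_i^2=\lambda_i^2\bigl\{E[P_0h(\cdot\,;T_i)^2\mid\mathcal O]+\tau\bigr\},
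$$
so $v\le v_n+\tau$. Apply Lemma A.3 to $h/C$ and $h^2/C^2$, and use (3) for the square and the square root. This yields the entrywise bound
$$
M\le K(\delta\tau)^{-1/2}N.
$$
Also $\|N\|_F^2\le n^{-1}\sum_i\lambda_i^2=1$. Consequently,
$$
d_3(S_n,Z)\le K\Bigl\{n^{-1/2}+v_n+\tau+\Bigl(\frac{\kappa_n}{\delta\tau}\Bigr)^{1/2}+\frac{\kappa_n}{\delta\tau}\Bigr\}.
$$
If $0<\kappa_n\le\delta$, take $\tau=(\kappa_n/\delta)^{1/3}$. If $\kappa_n=0$, let $\tau\downarrow0$. If $\kappa_n>\delta$, the theorem is trivial because $d_3\le2$. $\square$

### A.4. Proofs of Theorems 2 and 1

*Step 1: choosing the number of strata.* Define the Hermite polynomials by $e^{zt-t^2/2}=\sum_mH_m(z)t^m/m!$. Let
$$
\mathcal C_k=\sum_{i_0,\dots,i_{k-1}\text{ distinct}}\ \prod_{c\bmod k}N_{i_ci_{c+1}}.
$$
We claim that there is an even $k$ such that $H_{k-1}(z)\ne0$ and $\mathcal C_k$ is bounded away from zero along a subsequence. If only (S1) fails, take $k=2$, for which $H_1(z)=z$ and $\mathcal C_2=\operatorname{tr}N^2$.

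If (S2) fails, take $q$ from Lemma A.2. Since $N\ge L$ and the entries of $L$ are at most $C/n$, we have $\mathcal C_k\ge\operatorname{tr}L^k-O(1/n)$. It therefore suffices to find a multiple $k$ of $2q$ with $H_{k-1}(z)\ne0$. Summing over the roots of unity of order dividing $2q$,
$$
\sum_{\omega^{2q}=1}\omega\,e^{z\omega t-\omega^2t^2/2}=2q\sum_{r\ge1}H_{2qr-1}(z)\frac{t^{2qr-1}}{(2qr-1)!}.
$$
Exponentials of distinct polynomials without constant term are linearly independent. As $z\ne0$, the left side is not identically zero, and the claim follows. In this case $k\ge6$.

*Step 2: moments.* Use (1) and (2) with this $k$ and with $\theta_0=\operatorname{sgn}H_{k-1}(z)$. The variables $V,J,\varepsilon,B$ are independent, and
$$
\tilde D=\sqrt{1-2\eta}\,V+\sqrt\eta\,\varepsilon+\sqrt\eta\,\{2d(W)-1\}B.
$$
This is bounded, with mean $0=\Psi(P_0)$ and variance one for every rule. So (C1) holds and $v_n=R_n=0$.

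Let $a_i=2d_i(W_i)-1$, where $d_i$ is trained on $T_i$. Then
$$
Z_n=\sqrt{1-\eta}\,Z_n'+\sqrt\eta\,U_n,\qquad U_n=n^{-1/2}\sum_i\lambda_ia_iB_i.
$$
Here $Z_n'\rightsquigarrow N(0,1)$ is independent of $U_n$, and the law of $U_n$ does not involve $\eta$. Write $U_n=\sum_cU_{n,c}$, where $U_{n,c}$ collects the terms with $J_i=c$.

Condition on the strata and the training sets. For any $c_0$, the products $a_iB_i$ with $J_i\ne c_0$ are independent uniform signs. To see this, reveal the $B_i$ in the strata $c_0,c_0-1,c_0-2,\dots$ in turn. After the first stratum, the multipliers $a_i$ in each stratum are determined by what has already been revealed.

This has two consequences. First, every moment of $U_n$ is bounded in $n$, since each $U_{n,c}$ is conditionally a weighted sum of independent signs with variance at most one. Second, any mixed moment of the $U_{n,c}$ that omits a stratum is the same as it would be with all $a_i=1$. With $U_n^0=n^{-1/2}\sum_i\lambda_iB_i$, we conclude that
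$$
EU_n^r=E(U_n^0)^r\quad(r<k),\qquad EU_n^k-E(U_n^0)^k=k!\,E\prod_cU_{n,c}. \tag{9}
$$

Expand the last product over indices $i_c$ with $J_{i_c}=c$, and regroup each term as $\prod_ca_{i_c}B_{i_{c+1}}$. These $k$ factors are conditionally independent, since they involve the signs of different strata. The $c$th factor has conditional mean zero unless $i_{c+1}\in T_{i_c}$. In that case its conditional mean is
$$
\theta_c\,r^{-1}E|B_1+\dots+B_r|,
$$
where $r\le|T_{i_c}|$ is the number of members of $T_{i_c}$ in stratum $c+1$. Hölder's inequality with the second and fourth moments gives $E|B_1+\dots+B_r|\ge(r/3)^{1/2}$. Jensen's inequality gives
$$
E[I(j\in T_i)|T_i|^{-1/2}]\ge p_{ij}(1+m_i)^{-1/2}.
$$
Distinct indices fall in the required strata with probability $k^{-k}$, and their training sets are independent. Hence
$$
\theta_0E\prod_cU_{n,c}\ge(k\sqrt3)^{-k}\,\mathcal C_k. \tag{10}
$$

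*Step 3: tail probabilities.* Pass to a further subsequence along which $U_n\rightsquigarrow U$. All moments converge, and those of $U_n^0$ converge to those of $Z$. By (9) and (10), $U$ and $Z$ share their first $k-1$ moments, while $\gamma=EU^k-EZ^k$ satisfies $\gamma H_{k-1}(z)>0$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The limit $Z_\infty$ of $Z_n$ has distribution function
$$
F_\eta(x)=E\,\Phi\Bigl(\frac{x-\sqrt\eta\,U}{\sqrt{1-\eta}}\Bigr).
$$
Replacing $U$ by $Z$ in this formula gives $\Phi(x)$. Since $k$ is even, $\Phi^{(k)}=-H_{k-1}\varphi$. Taylor expansion therefore yields
$$
F_\eta(x)-\Phi(x)=-\frac{\gamma\,\eta^{k/2}}{k!}H_{k-1}(x)\varphi(x)+O(\eta^{(k+1)/2}).
$$
The polynomial $H_{k-1}$ is odd. For a sufficiently small fixed $\eta$, we thus have $F_\eta(z)<\Phi(z)$ and $F_\eta(-z)>\Phi(-z)$. If $k>2$, then $Z_\infty$ has mean zero and variance one. This proves Theorem 2. $\square$

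For Theorem 1, statements 1 and 2 are equivalent by Lemma A.2. Statement 2 implies 3 by Theorem 3 and (C3), and 3 implies 4. Finally, 4 implies 1 by Theorem 2 with $z=z_{1-\alpha/2}$. $\square$

### A.5. Proof of Theorem 5

Suppose that the designs are sequential. Fix $\delta\in(0,1)$, and let $S_n^\delta$ be computed from the thinned sets $T_i^\delta$. Condition on all the training sets and their thinned versions. The differences $h(O_i;T_i)-h(O_i;T_i^\delta)$ are orthogonal by (4), because the design is one-way. Hence $\|S_n-S_n^\delta\|^2\le\epsilon(\delta)$.

The thinned design has probabilities $(1-\delta)p_{ij}$. Its value of $\kappa_n$ is no larger than before, and its value of $v_n$ exceeds the original by at most $2C\epsilon(\delta)^{1/2}$. Theorem 3 now gives
$$
\limsup_nd_3(S_n,Z)\le K\epsilon(\delta)^{1/2}.
$$
Letting $\delta\downarrow0$ and using (C3) proves sufficiency.

Necessity follows from Theorem 2 once we check that (2) is deletion-stable. It suffices to show that, along any sequence of pairs $(\delta,m)$ with $\delta\to0$, the probability that the sign in (2) changes tends to zero. If $m$ stays bounded, no point is deleted with probability tending to one. If $m\to\infty$, the sum divided by $\sqrt m$ has a nondegenerate normal limit, while the deleted part has mean zero and variance $\delta m/k=o(m)$. Passing to subsequences covers the general case. $\square$

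### A.6. Proof of Theorem 6

Label the observations in the order given by (S2). Let $\lambda(x)=\lambda_i$ for $x\in((i-1)/n,i/n]$, and write $e=e_n$. Then $\int_0^1\lambda^2=1$ and $\int_0^1\lambda=\sqrt e\ge1/C$. Since $m_i\le i-1+\sum_{j>i}p_{ij}$, condition (S2) gives
$$
t_n\le e^{-1/2}\int_0^1x\lambda(x)\,dx+o(1).
$$

If $e\le3/4$, put $c=1-4e/3$. By Cauchy–Schwarz,
$$
\int_0^1(x-c)\lambda(x)\,dx\le\Bigl(\int_0^1(x-c)_+^2\,dx\Bigr)^{1/2}=\frac89e^{3/2}.
$$
Hence $t_n\le c+8e/9+o(1)=1-4e/9+o(1)$.

If $e\ge3/4$, use instead
$$
\int_0^1\Bigl(x-\frac12\Bigr)\lambda(x)\,dx=\int_0^1\Bigl(x-\frac12\Bigr)\{\lambda(x)-\sqrt e\}\,dx\le\sqrt{\frac{1-e}{12}}.
$$

In the first case, equality holds for $\lambda(x)\propto(x-c)_+$, which has $(\int\lambda)^2=e$ after normalization. In the second, it holds for $\lambda(x)=\sqrt e+\sqrt{12(1-e)}\,(x-1/2)$, which is nonnegative when $e\ge3/4$. Online designs have $m_i=i-1$, so discretizing these weights attains the bound in the limit. $\square$

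## References

Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. *J. ACM* **42** 844–856.

Austern, M. and Zhou, W. (2025). Asymptotics of cross-validation. *Ann. Inst. Henri Poincaré Probab. Stat.* **61** 2804–2865.

Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. *Adv. Neural Inf. Process. Syst.* **33** 16339–16350.

Blum, A., Kalai, A. and Langford, J. (1999). Beating the hold-out: Bounds for K-fold and progressive cross-validation. In *Proceedings of the Twelfth Annual Conference on Computational Learning Theory* 203–208.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* **143** 1–40.

Fava, B. (2026). Cross-fitting under nonregularity: Normality and inference via locality. arXiv:2610.02944.

Fox, J., Keevash, P. and Sudakov, B. (2010). Directed graphs without short cycles. *Combin. Probab. Comput.* **19** 285–301.

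Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* **80** 1769–1790.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* **44** 713–742.

Privault, N. (2009). Moment identities for Skorohod integrals on the Wiener space and applications. *Electron. Commun. Probab.* **14** 116–121.

Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. In *Proceedings of the Second Seattle Symposium in Biostatistics* 189–326. Springer.

Shi, C., Lu, W. and Song, R. (2020). Breaking the curse of nonregularity with subagging: Inference of the mean outcome under optimal treatment regimes. *J. Mach. Learn. Res.* **21**.

Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *J. Mach. Learn. Res.* **25**.

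Üstünel, A. S. and Zakai, M. (1995). Random rotations of the Wiener path. *Probab. Theory Related Fields* **103** 409–429.

Whitehouse, J., Chen, Q., Austern, M. and Syrgkanis, V. (2026). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.
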